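# The Distributed Complexity of Exact Lexicographic Multipath Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— To limit the damage of link attacks, the Lex-Control algorithm of Lee, Misra, and Rubenstein computes a lexicographically optimal multipath routing without collecting the network at one node. We determine how far any exact algorithm for this task can be improved when messages and security constants have $O(\log n)$ bits. In networks with $n$ nodes, $m$ links, and diameter $D$, deciding whether the optimal routing uses one given link takes $\Omega(m)$ rounds in the worst case, even with randomization. With polynomially many rounds, it also takes $\Omega(mD)$ messages. Collecting the whole network at the source matches both bounds, so the worst-case complexity is $\Theta(n^2)$ rounds and $\Theta(n^3)$ messages. When all links are identical, the same decision takes $\Omega(n/\log n)$ rounds on sparse networks of diameter at most four. It takes $\Theta(n^2)$ bits when the links of a dense network of identical links are divided between two parties. The bounds are unconditional. They cover every multiplicative approximation of a link's optimal share, but they do not cover inverse-polynomial additive error.**

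***Index Terms*— Multipath routing, lexicographic optimization, distributed algorithms, lower bounds, communication complexity.**

## I. Introduction

A session that spreads its data over many paths loses only a part of it when one link is attacked. Lee, Misra, and Rubenstein [18] measure this loss by an *attack cost*, the share of the session on a link multiplied by the link's security constant. Their Lex-Control algorithm minimizes the largest attack cost, then the second largest, and so on. In contrast to the earlier solution in [12], it runs in the network itself.

The price of this design is high. With $n$ nodes, $m$ links, and $p$ digits of precision, the analysis in [18] gives $O(pn^2m)$ time and $O(pn^2m^2)$ messages. Its main subroutine is a maximum-flow computation, and distributed maximum flow has since become much faster. For polynomially bounded integer capacities, it takes $n^{1+o(1)}$ rounds at constant diameter [10], and polylogarithmically many rounds if the network is also planar [1]. It is natural to expect similar gains for lexicographic routing.

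In this paper, we show that exact algorithms admit no such gains. Long outputs could make a lower bound trivial, so we study a question with a one-bit answer: *does the optimal routing use a given link?* We call it the *link-usage problem*. With $O(\log n)$-bit messages, we prove three bounds for randomized algorithms:

- *General security constants* (Theorem 1): With $O(\log n)$-bit constants, link usage requires $\Omega(m)$ rounds. It also requires $\Omega(mD)$ messages if the number of rounds is polynomial. Both bounds are tight for every density and every diameter $D$. They hold even if all nodes know the topology.
- *Identical links, distributed* (Theorem 3): When all security constants equal one, link usage requires $\Omega(n/\log n)$ rounds on networks with $O(n)$ links and diameter at most four. This is tight up to the logarithm.
- *Identical links, two parties* (Theorem 4): When all security constants equal one and two parties each know a part of the link set, they must exchange $\Omega(n^2)$ bits. Sending an adjacency matrix is therefore optimal up to a constant factor.

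To our knowledge, no lower bound specific to this problem was known, and the unconditional bound for distributed maximum flow is only $\tilde\Omega(\sqrt n+D)$ [9], [10].

The first result comes from a network shaped like a Wheatstone bridge, whose optimum compares two products of $\Theta(m\log n)$-bit numbers. The other two come from a simulation theorem (Theorem 2): the optimum of a network with identical links can evaluate a piecewise-linear circuit. In both constructions the decisive flow is exponentially small, and Section VII discusses this restriction.

Section II fixes the model. Sections III and IV describe the two constructions, and Section V applies the second. Section VI covers earlier work, Section VII states limitations, and Section VIII concludes. The Appendix contains the formal statements and their proofs.

## II. Problem Formulation

We use the routing model of [18]. Table I lists the main symbols.

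TABLE I. MAJOR NOTATION.

| Symbol | Meaning |
|---|---|
| $n$, $m$, $D$ | number of nodes, number of links, undirected diameter |
| $s$, $t$ | source and sink |
| $x_l$, $c_l$, $a_l$ | share, security constant, and attack cost of link $l$ |
| $\mathbf x^*$ | lexicographically optimal routing |
| $W_1,\dots,W_4$ | capacities of the four arms (Section III) |
| $y_i$, $z_i$, $r_i$ | value, input sum, and divisor of gate $i$ (Section IV) |
| $R$ | bound on all fan-ins and divisors (Section IV) |

### A. Lexicographic Optimization

A network is a connected, simple, directed acyclic graph with a source $s$ and a sink $t$. A *routing* $\mathbf x=(x_l)$ is a nonnegative flow of value one from $s$ to $t$. Link $l$ has a security constant $c_l\in(0,1]$, written with $O(\log n)$ binary digits, and an attack cost $a_l=c_lx_l$.

The optimal routing $\mathbf x^*$ is the one whose attack costs, sorted in non-increasing order, form the lexicographically smallest sequence. It is unique [15, Corollary 1]. The model of [18] also allows bandwidth constraints $x_l\le b_l$. Our lower bounds do not need them, and we take every $b_l=1$. A network is *uniform* if every $c_l=1$.

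In the *link-usage problem*, one link $l$ is marked, and the task is to decide whether $x_l^*>0$. Any algorithm that estimates $x_l^*$ within a multiplicative factor, however large, solves this problem.

### B. Distributed Model

We use the CONGEST model [21]. Each node knows its identifier and its incident links, with their directions and constants. In each synchronous round, it may send an $O(\log n)$-bit message over each incident link, regardless of direction. Local computation is free. The tail of the marked link must report the answer.

Algorithms may use shared randomness and may err with probability $1/3$. The message complexity is the expected number of messages on the worst input.

### C. Centralized Baseline

The source can build a breadth-first tree and collect one record per link by pipelining [21]. It then computes $\mathbf x^*$ and returns one bit per link. This solves link usage in $O(m)$ rounds with $O(mD)$ messages.

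If the source instead broadcasts all records, every node can compute all of $\mathbf x^*$. This takes $O(m)$ rounds and $O(mn)$ messages.

## III. Bridge Construction

This section describes networks on which the baseline is optimal. The proofs are in Appendix A.

### A. Description of the Bridge Construction

Let $n\le m\le n^2$ and $1\le D\le n$, with $n$ large. For an integer $P$, let $Q=\operatorname{lcm}(1,\dots,P)$, and let $\mu$ be the number of prime factors of $Q^3$, counted with multiplicity. Chebyshev's estimates give $\log Q=\Theta(P)$ and $\mu=\Theta(P/\log P)$.

Choose the least $P$ with $6\mu\ge m$. Since $\mu$ grows by at most three when $P$ grows by one, we have

$$m\le 6\mu\le m+18,\qquad 6\mu\le P,\qquad \log Q=\Theta(m\log n).\tag{1}$$

A *bundle* has an entry node, $\nu=\min(2n,6\mu)$ left nodes, $\nu$ right nodes, and an exit node. A fixed set of $6\mu$ *bundle links* runs from left to right and meets every left and right node. The entry has a link to every left node, and every right node has a link to the exit.

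The network has four junctions $s,u,v,t$ and four *arms*:

$$1:\ s\to u,\qquad 2:\ s\to v,\qquad 3:\ u\to t,\qquad 4:\ v\to t.$$

Arm 2 consists of two parallel bundles, and each other arm of one bundle. Each bundle is attached by two directed paths of $D$ links, one from the start of its arm to its entry and one from its exit to the end of its arm. The marked link is the *bridge* $u\to v$. All links other than bundle links, including the bridge, are *connectors*.

Let $K$ be the least power of two with $K\ge16\mu P^4$. Connectors have security constant $1/K$. A bundle link $l$ has constant $16\mu k_l/K$ for an integer $1\le k_l\le P^4$. All constants thus have $O(\log n)$ digits.

The *capacity* of a bundle or an arm is $\sum 1/k_l$ over its bundle links. We write $W_i$ for the capacity of arm $i$.

### B. Discussion of the Bridge Construction

The network has $\Theta(n)$ nodes, $\Theta(m)$ links, and diameter $\Theta(D)$. When $m=n$, the links of each bundle form a matching, and the network is planar.

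The optimum uses the bridge exactly when $W_1W_4>W_2W_3$ (Lemma 1). Although each $k_l$ is short, the capacity of a bundle can be set to any multiple of $Q^{-3}$ in a long interval (Lemma 2). A bundle therefore stores $\Theta(m\log n)$ bits behind only two links.

The multiplication is what makes these bits matter. Two parties can compare two long numbers with few bits by hashing. Here, the comparison of products amounts to testing whether a point lies in a half-plane, and this requires a constant fraction of the input length [2].

## IV. Circuit Construction

This section removes the need for security constants. The proofs are in Appendix B.

### A. Description of the Circuit Construction

A *circuit* has gates $0,1,\dots,g$. A wire $j\to i$ has $j<i$ and a sign $\sigma_{ji}=\pm1$, and at most one wire joins two gates. Gate $i$ has a positive integer *divisor* $r_i$ that is at least its fan-out. Gate $0$ has value $y_0=1$. For $i\ge1$, put $z_i=\sum_{j\to i}\sigma_{ji}y_j$. The value of gate $i$ is

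$$y_i=z_i/r_i\quad\text{(a linear gate)}\qquad\text{or}\qquad y_i=\max(z_i,0)/r_i\quad\text{(a rectifier)}.$$

The last gate is a rectifier, and the circuit *accepts* if $z_g<0$. For some $g_A<g$, gates $0,\dots,g_A$ form *side A* and the others form *side B*. Let $R$ bound all fan-ins and divisors, and put $\rho=10R$ and $H=3\rho$. We build a uniform network in two steps.

*Step 1 (the core).* Gate $i$ contributes two *rails* $i^+,i^-$ and a *bias node* $q_i$ to its side. Each side $X$ also has a *feeder* $w_X$ and *ground nodes* numbered $1,\dots,g+\rho$. When a node of gate $i$ needs $k$ ground nodes, it uses those numbered $i+1,\dots,i+k$ on its side.

The following are the *main links*. Each is *owned* by one of its ends.

1. A positive wire $j\to i$ gives links $j^+\to i^+$ and $j^-\to i^-$. A negative wire gives $j^+\to i^-$ and $j^-\to i^+$. These links are owned by their tails.
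2. Each rail of gate $j$ owns further links to distinct ground nodes, so that it owns $r_j$ links in all.
3. Each $q_i$ owns $\rho$ incoming links. For $i\ge1$, they come from $i^+$, $i^-$, $q_{i-1}$, and $\rho-3$ ground nodes. For $i=0$, they come from $0^-$ and $\rho-1$ ground nodes.

The *auxiliary links* are a *diode* $i^-\to i^+$ for each rectifier $i$, the link $w_B\to w_A$, and a link from each feeder to every ground node on its side. The marked link is the diode of gate $g$. We add isolated nodes so that both sides of the core have the same number $n_0$ of nodes.

For a core node $v$, let $\kappa_v$ be the number of main links leaving it minus the number entering it. Its *supply* is

$$k_{q_g}=\kappa_{q_g}-1,\qquad k_{w_B}=1,\qquad k_v=\kappa_v\ \text{ for all other }v.$$

A ground node meets at most three nodes from each of at most $\rho$ gates. The degrees of rails and bias nodes are smaller than $3\rho$, so $|k_v|\le H$ for every $v$.

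*Step 2 (one source and one sink).* Add a *mirror* copy of the core with all links reversed. The copy $\bar v$ lies on the same side as $v$. Give each side $4H$ *supply hubs*, each with a link from $s$, and $6H$ *drain hubs*, each with a link to $t$. For every core node $v$, we use the hubs of its side as follows:

- The first $2H+k_v$ supply hubs have links to $v$, and the others have links to $\bar v$.
- Node $v$ has links to the first $3H+k_v$ drain hubs, and $\bar v$ has links to the others.

We place $s$ and $t$ on side B.

### B. Discussion of the Circuit Construction

After scaling, each link out of a supply hub carries three units, and each link into a drain hub carries two. The hubs thus deliver exactly $k_v$ units to $v$. The mirror gives all hubs the same degree, which makes these amounts optimal.

Every main link carries about one unit, and the value of a gate is the small difference between the flows on its two rails. The bias nodes lower the flows at later gates more than those at earlier ones. Lexicographic optimization settles larger flows first, so it evaluates each gate after its inputs. A diode equalizes two rails whenever their difference would be negative, and this implements a rectifier.

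## V. Application in Uniform Networks

We now give a small circuit whose evaluation requires much communication. The proofs are in Appendix C.

### A. Model

Let $N$ and $d+1$ be powers of two with $3\le d<N$. Alice and Bob hold matrices $A,B\in\{\pm1\}^{d\times N}$, respectively. Put

$$\xi_i=\sum_{j=1}^N A_{ij}2^{N-j},\qquad \eta_i=\sum_{j=1}^N B_{ij}2^{N-j},\qquad Z=\sum_{i=1}^d\xi_i\eta_i,\qquad \tau=2^{N+2}.$$

They must decide whether

$$\operatorname{dist}(Z,\tau\mathbb Z)>\tau/4.\tag{2}$$

### B. Evaluation by a Circuit

We name gates by their values. A displayed denominator is the divisor of the gate, and the divisor is one if none is shown. Gate $0$ has divisor three. Side A consists of gate $0$ and the gates

$$T_1=\frac{y_0}2,\qquad T_j=\frac{T_{j-1}}2,\qquad T'_j=\frac{T_j}{d+1},\qquad E_i=\sum_jA_{ij}T'_j,$$

where $j\le N$ and $i\le d$. Side B begins with

$$E'_i=\frac{E_i}N,\qquad F_j=\sum_iB_{ij}E'_i,\qquad G_N=\frac{F_N}2,\qquad G_j=\frac{F_j+G_{j+1}}2\quad(j<N).$$

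Let $J=N-2+\log_2((d+1)N)$. Side B continues with $V_0=(G_1+y_0)/4$ and $C_0=y_0/4$, followed for $0\le j\le J+1$ by

$$M_j=\max(V_j-C_j,0),\quad M'_j=\max(C_j-V_j,0),\quad V_{j+1}=\frac{M_j+M'_j}2,\quad C_{j+1}=\frac{C_j}4.$$

The last gate is a rectifier with input sum $V_{J+2}-C_{J+2}$.

Every divisor is at least the corresponding fan-out. The circuit has $\Theta(N)$ gates, admits $R=N$, and has $d+2$ wires between its sides. Each player's input affects only the signs of wires inside that player's side.

When $d=3$, there is an equivalent *sparse version* with $\Theta(N)$ gates and $R=4$. We compute each $E_i$ by a chain of partial sums with divisor one. We replace each $E'_i$ by a complete binary tree of $N-1$ gates with divisor two. Each of its $N/2$ leaves has value $E_i/N$ and feeds two of the gates $F_j$.

## VI. Related Work

Centralized algorithms for lexicographically optimal flows on all links appear in [12], [15], and [15] traces the undirected case to work of Gvishiani and Gurvich in 1984. The distributed problem and the attack model are from [18]. Property 2 below is a form of the critical-cut argument that these works use.

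For distributed maximum flow with polynomially bounded integer capacities, [10] gives $n^{1/2+o(1)}(\sqrt n+D)$ rounds, and [1] gives $\tilde O(D^2)$ rounds in planar networks. The framework of [9] yields the $\tilde\Omega(\sqrt n+D)$ lower bound, and [5] shows limits of the usual reductions from disjointness and equality for this problem. Recently, [6] obtained nearly linear bounds for maximum flow and some lexicographic graph problems, under a complexity assumption and a restriction on local computation.

Nearly quadratic round bounds for other problems, including polynomial-time ones, were introduced in [7]. Nearly cubic message bounds for NP-hard problems appear in [11]. We use their methods of simulating a cut and of repeating it along long paths, together with the handling of silent rounds from [20].

In the two-party model, maximum flow with polynomially bounded capacities has a subquadratic protocol [13]. Theorem 4 thus separates it from lexicographic routing, even with identical links. The streaming bounds of [3], [4], for weighted $s$–$t$ cuts and for degeneracy, reach about $n^{1/3}$ passes in nearly linear memory. Theorem 4 gives nearly $n$ passes for our problem.

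Several ingredients come from elsewhere. The half-plane bound is due to Ahmed, Cheung, Hatami, and Sareen [2], who build on [16]. Removing the largest prime from a denominator is a standard device for unit fractions [8], [19]. Circuits were simulated by flows with exponentially large capacities in [14]. Folding an interval with rectifiers is familiar from neural networks [22], and Lemma 5 is a standard discrepancy calculation [17].

## VII. Practical Issues

*Precision:* In our instances, the marked link carries either no flow or an exponentially small flow. The results therefore do not exclude fast algorithms with additive error $1/\mathrm{poly}(n)$. They also do not conflict with the advice in [18] to stop Lex-Control early. They show that some relaxation of exactness is necessary to beat the baseline in the worst case.

*Dense uniform networks:* The round complexity of link usage in these networks lies between $\Omega(n/\log n)$ and $O(m)$. We leave this gap open.

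*Long executions:* The message bound assumes polynomially many rounds. Some such restriction is needed in a synchronous model, because a node can encode a long number in the time at which it sends one message.

## VIII. Conclusions

With $O(\log n)$-bit messages and constants, collecting the network is a worst-case optimal way to find the links that the lexicographically optimal routing uses. This holds for rounds and, among algorithms with polynomially many rounds, for messages. With identical links, collection remains optimal up to a logarithm on sparse networks, and up to a constant between two parties on dense networks.

## Appendix: Proofs

### A. Correctness of the Bridge Construction

We first determine when the bridge is used, and then show how to set the capacities.

**Property 1:** Suppose that routings $\mathbf x$ and $\mathbf x'$ agree outside a set $\mathcal F$ of links. If the largest cost on $\mathcal F$ is smaller under $\mathbf x$ than under $\mathbf x'$, then $\mathbf x'$ is not optimal.

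*Proof:* Let $\lambda$ be the largest cost on $\mathcal F$ under $\mathbf x'$. The two routings have the same costs above $\lambda$, and $\mathbf x$ has fewer links of cost $\lambda$. ∎

**Lemma 1:** *(Bridge)* The optimal routing uses the bridge if and only if $W_1W_4>W_2W_3$.

*Proof:* Multiply all costs by $K/(16\mu)$, so that bundle link $l$ has constant $k_l$ and every connector has cost at most $1/(16\mu)$.

An arm of capacity $W$ that carries flow $f$ has a bundle link of cost at least $f/W$. Splitting $f$ in proportion to $1/k_l$ gives every bundle link exactly this cost. A bundle has capacity at most $6\mu$, so $W\le12\mu$, and the connectors of the arm cost at most $f/(16\mu)\le f/W$.

Let $f$ and $f'$ be the optimal flows on arms 1 and 3. Arms 2 and 4 then carry $1-f$ and $1-f'$, and the bridge carries $f-f'\ge0$. Put

$$\Phi(z)=\max\Big(\frac z{W_1},\frac{1-z}{W_2}\Big),\qquad \alpha=\frac{W_1}{W_1+W_2},\qquad \gamma=\frac{W_3}{W_3+W_4}.$$

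Let $\mathcal F$ consist of the links of arms 1 and 2 and the bridge. The largest optimal cost on $\mathcal F$ is at least $\Phi(f)$. For any $z\in[f',1]$, we can change the routing only on $\mathcal F$ so that arm 1 carries $z$ and the largest cost on $\mathcal F$ is $\Phi(z)$. Here the bridge costs at most $z/(16\mu)\le z/W_1$.

By Property 1, $f$ minimizes $\Phi$ on $[f',1]$. Since $\Phi$ strictly decreases up to $\alpha$ and strictly increases after it, $f=\max(\alpha,f')$. The same argument applies to arms 3 and 4, because the bridge carries no more than arm 4. It gives $f'=\min(\gamma,f)$.

If $f>f'$, these equations give $\alpha=f>f'=\gamma$. If $f=f'$, they give $\alpha\le f\le\gamma$. Finally, $\alpha>\gamma$ is equivalent to $W_1W_4>W_2W_3$. ∎

**Lemma 2:** *(Capacities)* Every multiple $W$ of $Q^{-3}$ in $[\mu,5\mu]$ is a sum of exactly $6\mu$ fractions $1/k$ with integers $1\le k\le P^4$, repetitions allowed.

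*Proof:* We subtract unit fractions from $W$ while keeping the remainder a multiple of $Q^{-3}$. If the remainder is not an integer, write it in lowest terms as $a/(p^eb)$, where $p$ is the largest prime in the denominator and $p\nmid b$. Choose $1\le j<p$ with $aj\equiv b\pmod p$. Then

$$\frac a{p^eb}-\frac1{p^ej}=\frac{aj-b}{p^ebj}.$$

The new reduced denominator has no prime above $p$, and it contains $p$ fewer than $e$ times. Since $p^e\mid Q^3$, we have $p\le P$ and $p^e\le P^3$. Also $j\mid Q$ and $\gcd(j,p)=1$. Hence $p^ej$ divides $Q^3$ and is at most $P^4$.

The pair $(p,e)$ decreases lexicographically, and there are $\mu$ possible pairs. After $i\le\mu$ steps, the remainder is therefore an integer $I$. Each step subtracts at most $1/2$, so $1\le I\le5\mu$.

Complete the sum with $I-1$ copies of $1/1$ and $k$ copies of $1/k$, where $k=6\mu-i-I+1\in[1,6\mu]$. ∎

We use the following published result.

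**Half-plane bound [2]:** Suppose that Alice holds $(\xi_1,\xi_2)$ and Bob holds $(\eta_1,\eta_2)$, with all four numbers in $\{1,\dots,Q\}$. A public-coin protocol that decides whether $\xi_1\eta_1+\eta_2\ge\xi_2$ with error at most $1/3$ must exchange $\Omega(\log Q)$ bits.

**Theorem 1:** For all large $n$, all $n\le m\le n^2$, and all $1\le D\le n$, there is a fixed topology with $\Theta(n)$ nodes, $\Theta(m)$ links, and diameter $\Theta(D)$ on which the following holds. Every randomized CONGEST algorithm for link usage with $O(\log n)$-bit security constants takes $\Omega(m)$ rounds. If it halts within $n^{O(1)}$ rounds, it also sends $\Omega(mD)$ messages in expectation on some input. For $m=n$, the topology is planar.

*Proof:* Take the network of Section III and a half-plane instance. Put $h=4\mu$, which divides $Q$ by (1). Alice sets the capacities of arm 1 and of one bundle of arm 2 to

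$$W_1=h+\frac{\xi_1}Q,\qquad W_2^A=\frac h2+\frac{\xi_1}Q+\frac{\xi_2-1}{hQ^2}.$$

Bob sets the capacities of the other three bundles to

$$W_2^B=\frac h2+\frac{\eta_1}Q-\frac{\eta_2}{hQ^2},\qquad W_3=h,\qquad W_4=h+\frac{\eta_1}Q.$$

All five numbers are multiples of $Q^{-3}$ in $[\mu,5\mu]$, so Lemma 2 provides the constants. With $W_2=W_2^A+W_2^B$, we obtain

$$W_1W_4-W_2W_3=\frac{\xi_1\eta_1+\eta_2-\xi_2+1}{Q^2}.$$

By Lemma 1, the bridge is used exactly when $\xi_1\eta_1+\eta_2\ge\xi_2$.

Four paths attach Alice's bundles to the junctions. For $1\le j\le D$, let *cut $j$* consist of the $j$th link of each of these paths, counted from the bundle. The $D$ cuts are disjoint. For each cut, Alice knows the inputs of all nodes on her side, and Bob knows those on the other side.

*Rounds:* The players simulate one round by exchanging the $O(\log n)$ bits that cross cut 1. By (1) and the half-plane bound, they need $\Omega(m\log n)$ bits in all. The algorithm therefore takes $\Omega(m)$ rounds.

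*Messages:* Suppose that the algorithm sends at most $M$ messages in expectation on every input. The players choose a cut uniformly with public coins. The expected number of messages that cross it is at most $M/D$.

They simulate the algorithm in phases. Each player announces the next round in which that player's side would send across the cut if nothing arrived first, or announces that there is no such round. This takes $O(\log n)$ bits because the number of rounds is polynomial. No message crosses before the earlier announced round, so both players advance to that round and exchange its crossing messages. Every phase but the last contains a crossing message.

The players abort once more than $12M/D$ messages would cross. By Markov's inequality, the error is at most $1/3+1/12$, and a constant number of repetitions reduces it to $1/3$. The resulting protocol uses $O((1+M/D)\log n)$ bits. Hence $M=\Omega(mD)$. ∎

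*Remark:* Section II-C matches both bounds. Taking $D=n$ also shows that computing the entire optimal routing has worst-case complexity $\Theta(m)$ rounds and, with polynomially many rounds, $\Theta(mn)$ messages.

### B. Correctness of the Circuit Construction

We exhibit a flow and certify its large values by cuts. Given a routing, we say that a node set $S$ *certifies* link $l$ if three conditions hold:

- Link $l$ leaves $S$.
- Every link leaving $S$ has cost at least $a_l$.
- Every link entering $S$ has cost greater than $a_l$ or carries no flow.

**Property 2:** Let $\mathbf x$ be a routing and let $\theta>0$. If every link of cost at least $\theta$ is certified, then $\mathbf x^*$ agrees with $\mathbf x$ on all these links.

*Proof:* Let $\mathcal F$ be the set of links on which the routings differ. Suppose that the largest cost on $\mathcal F$ under $\mathbf x$ is $\lambda\ge\theta$, attained at $l$. By Property 1, no link of $\mathcal F$ costs more than $\lambda$ under $\mathbf x^*$. In particular, $x_l^*<x_l$.

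Let $S$ certify $l$. A link leaving $S$ has cost at least $\lambda$ under $\mathbf x$, so it cannot carry more under $\mathbf x^*$. A link entering $S$ is outside $\mathcal F$ or is empty under $\mathbf x$, so it cannot carry less. The net outflow of $S$ is thus smaller under $\mathbf x^*$. This is impossible, since flow conservation makes it the same for all routings. ∎

We now define a flow on the core. Put

$$\varphi_i=\rho^{\,i-g-1},\qquad \beta_0=\varepsilon=\frac{\varphi_0}{2r_0},\qquad \beta_i=\frac1{r_i}\Big(\varphi_i+\sum_{j\to i}\beta_j\Big)\quad(i\ge1),$$

and let $\delta(i^\pm)=\beta_i\mp\varepsilon y_i$. The flows are as follows.

- A link owned by a rail $v$ carries $1-\delta(v)$, and a link owned by $q_i$ carries $1+\varphi_i$. We call $\delta(v)$ or $\varphi_i$ the *deviation* of the link.
- The diode of rectifier $i$ carries $\psi_i=\varepsilon\max(-z_i,0)$. For a linear gate, we put $\psi_i=0$.
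- The link from a feeder to a ground node carries the sum of the deviations of the main links at that node.
- The link $w_B\to w_A$ carries the total flow leaving $w_A$.

**Lemma 3:** *(Conservation)* Every core node $v$ has net outflow $k_v$.

*Proof:* Let $i\ge1$. The wire links entering $i^\pm$ have total deviation $\sum_{j\to i}\beta_j\mp\varepsilon z_i$. The net outflow of $i^\pm$ therefore exceeds $\kappa_{i^\pm}$ by

$$-r_i\delta(i^\pm)+\varphi_i+\sum_{j\to i}\beta_j\mp\varepsilon z_i\mp\psi_i .$$

This is zero because $\varepsilon r_iy_i=\varepsilon z_i+\psi_i$. For gate $0$, the same conclusion follows from $\delta(0^+)=0$ and $r_0\delta(0^-)=\varphi_0$.

At $q_i$ with $i<g$, the excess over $\kappa_{q_i}$ is $\varphi_{i+1}-\rho\varphi_i=0$. At $q_g$, it is $-\rho\varphi_g=-1$. At ground nodes, isolated nodes, and $w_A$, it is zero by definition. Both the net outflows and the numbers $\kappa_v$ sum to zero, so the net outflow of $w_B$ is one. ∎

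**Lemma 4:** *(Ordering)* Main links carry flows in $(1/2,2)$, and auxiliary links carry flows in $[0,1/2)$. Links owned by rails carry at most one unit. For every wire $j\to i$, each link owned by a rail of $j$ carries more than each link owned by a rail of $i$.

*Proof:* We show by induction that $\beta_i\ge\varepsilon|y_i|$. This holds with equality for $i=0$. For $i\ge1$, the hypothesis gives $\varepsilon|z_i|\le\sum_{j\to i}\beta_j$, and hence $r_i(\beta_i-\varepsilon|y_i|)\ge\varphi_i$. All deviations are therefore nonnegative, and

$$\delta(i^\pm)\ge\varphi_i/R\qquad(i\ge1).\tag{3}$$

Next, sum the defining equations of $r_k\beta_k$ over $k\le i$. Gate $j$ has fan-out at most $r_j$, so

$$\sum_{k\le i}r_k\beta_k\le\sum_{k\le i}\varphi_k+\sum_{j<i}r_j\beta_j .$$

Thus $r_i\beta_i\le\sum_{k\le i}\varphi_k<\frac32\varphi_i$. It follows that

$$\delta(i^\pm)\le2\beta_i<3\varphi_i,\qquad \psi_i\le r_i\beta_i<\tfrac32\varphi_i.\tag{4}$$

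Since $\varphi_i\le1/\rho\le1/10$, the stated ranges hold for main links and diodes. For a wire $j\to i$, we have $3\varphi_j\le3\varphi_i/\rho<\varphi_i/R$, so (3) and (4) give the ordering.

By Lemma 3, the deviations at all ground nodes sum to one. Node $q_g$ contributes $1/\rho$ at each of $\rho-3$ distinct ground nodes of side B. All other contributions sum to $3/\rho$. Every link leaving a feeder, including $w_B\to w_A$, therefore carries at most $4/\rho<1/2$. ∎

**Theorem 2:** *(Simulation)* The uniform network of Section IV is simple and acyclic. It has $O(g+R)$ nodes, $O((g+R)R)$ links, and diameter at most four. Its optimal routing uses the marked link if and only if the circuit accepts. If $c$ wires join the two sides, then $O(c+R)$ links do. The sign of a wire affects only the links between the rails of its two gates and the mirror images of those links.

*Proof:* A topological order of the core is $0^-,0^+,\dots,g^-,g^+,w_B,w_A$, then the ground nodes, then $q_0,\dots,q_g$. The mirror and the hubs create no cycle. The size bounds follow from $n_0=O(g+R)$ and $H=O(R)$.

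Since $|k_v|\le H$, every core or mirror node is adjacent to a supply hub and a drain hub. This gives diameter at most four. The sides are joined by $2c+2$ core links, their mirror images, and $10H$ links at $s$ and $t$. The supplies $k_v$ do not depend on the signs, which proves the last statement.

Extend the core flow by giving each mirror link the flow of its original. Send three units on each link out of a supply hub and two units on each link into a drain hub. Node $v$ then receives a net amount of

$$3(2H+k_v)-2(3H+k_v)=k_v$$

from the hubs, and $\bar v$ receives $-k_v$. Each hub meets exactly $n_0$ such links. We therefore send $3n_0$ units on each link from $s$ and $2n_0$ units on each link to $t$.

By Lemma 3, this is a flow from $s$ to $t$. Dividing by its value gives a routing, and we omit this common factor. We certify every link whose flow is at least $1/2$.

*Links at hubs:* The set $\{s\}$ certifies the links from $s$, and the complement of $\{t\}$ certifies the links to $t$. Since $n_0>1$, a single supply hub certifies its outgoing links. The complement of a single drain hub certifies the links into that hub.

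*Main links:* Links at hubs carry at least two units. By Lemma 4, they cannot violate the conditions for a main link in either direction, so we need only check core links. There are three cases.

1. The owner is $q_i$. The complement of $\{q_i\}$ is a certificate. All core links into $q_i$ carry $1+\varphi_i$, and the only possible core link out of it carries $1+\varphi_{i+1}$.
2. The owner is a rail $v$ without a diode. The set $\{v\}$ is a certificate. Its owned links carry equal flows. Its link to a bias node, if any, and its incoming wire links carry more by Lemma 4.
3. The owner is a rail of a rectifier $i$. Since $y_i\ge0$, links owned by $i^+$ carry at least as much as those owned by $i^-$. As in case 2, the set $\{i^+,i^-\}$ certifies the links owned by $i^-$, and also those owned by $i^+$ when $y_i=0$. When $y_i>0$, the diode is empty, and $\{i^+\}$ certifies the links owned by $i^+$.

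For mirror links, we use the mirror nodes and exchange the roles of a set and its complement.

By Property 2, the optimum agrees with our flow on all these links. They include every link at $g^-$ except the marked diode. By conservation at $g^-$, the optimal flow on the diode is also $\psi_g$. This is positive exactly when $z_g<0$. ∎

### C. Lower Bounds for Uniform Networks

**Lemma 5:** A public-coin protocol that decides (2) with error at most $1/3$ must exchange $\Omega(dN)$ bits.

*Proof:* Define $\chi(z)=\operatorname{sign}\cos(2\pi z/\tau)$ on the integers modulo $\tau$, with $\operatorname{sign}0=0$. The numbers $d$, $\xi_i$, and $\eta_i$ are odd, so $Z$ is odd. Hence $\chi(Z)=\pm1$, and (2) holds exactly when $\chi(Z)=-1$.

Write $e(z)=\exp(2\pi\sqrt{-1}\,z)$. Since $\chi(z+\tau/2)=-\chi(z)$, only odd frequencies occur in the Fourier expansion:

$$\chi(z)=\sum_{k\text{ odd}}\hat\chi_k\,e(kz/\tau).$$

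Parseval's identity and the Cauchy–Schwarz inequality give $\sum_k|\hat\chi_k|\le\sqrt\tau$.

Write $\xi_i=2X_i-(2^N-1)$ and $\eta_i=2Y_i-(2^N-1)$. The inputs then correspond bijectively to vectors $X,Y\in\{0,\dots,2^N-1\}^d$. Moreover, $Z$ equals $4\langle X,Y\rangle$ plus a function of $X$ plus a function of $Y$.

Up to row and column factors of modulus one, the matrix $e(kZ/\tau)$ is thus the matrix $e(k\langle X,Y\rangle/2^N)$. For odd $k$, its rows are orthogonal, and its spectral norm is $2^{dN/2}$. The matrix $\chi(Z)$ therefore has norm at most $\sqrt\tau\,2^{dN/2}$.

The sum of its entries over any rectangle is at most $2^{dN}$ times this norm in absolute value. Its discrepancy under the uniform distribution is consequently at most

$$\sqrt\tau\,2^{-dN/2}=2^{1-(d-1)N/2}.$$

A function of discrepancy $\Delta$ requires at least $\log_2(1/(3\Delta))$ bits at error $1/3$ [17]. Since $d\ge3$, the lemma follows. ∎

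**Lemma 6:** The circuit of Section V-B accepts if and only if (2) holds.

*Proof:* We have $T_j=2^{-j}$, and so

$$G_1=\sum_j2^{-j}F_j=\frac Z{(d+1)N4^N}=2^{-J}\,\frac Z\tau .$$

In particular, $|G_1|\le1$. Put $\Delta=\operatorname{dist}(G_1,2^{-J}\mathbb Z)$. Then (2) says that $\Delta>2^{-J-2}$.

Define $U_0=G_1+1$ and $U_{j+1}=|U_j-2^{-j}|$. By induction,

$$0\le U_j\le2^{1-j},\qquad V_j=2^{-j-2}U_j,\qquad C_j=2^{-j-2}\,2^{-j}.$$

Negating a number, or shifting it by a multiple of $2^{-J}$, preserves its distance from $2^{-J}\mathbb Z$. Hence $U_{J+1}$ lies in $[0,2^{-J}]$ at distance $\Delta$ from the nearer endpoint, and $U_{J+2}=2^{-J-1}-\Delta$.

The circuit accepts exactly when $V_{J+2}<C_{J+2}$, that is, when $U_{J+2}<2^{-J-2}$. This is equivalent to $\Delta>2^{-J-2}$. ∎

**Theorem 3:** Every randomized CONGEST algorithm for link usage takes $\Omega(n/\log n)$ rounds in the worst case on uniform networks with $\Theta(n)$ nodes, $O(n)$ links, and diameter at most four.

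*Proof:* Take $d=3$ and $N=\Theta(n)$, and apply Theorem 2 to the sparse version of the circuit. The network has $\Theta(n)$ nodes and links, and $O(1)$ links join its sides. Alice knows the inputs of all nodes on side A, and Bob knows those on side B. They can therefore simulate one round with $O(\log n)$ bits. By Lemmas 5 and 6, they need $\Omega(n)$ bits. ∎

**Theorem 4:** If the links of a uniform network on $\Theta(n)$ nodes are divided between two parties, the worst-case randomized communication complexity of link usage is $\Theta(n^2)$ bits. Consequently, a randomized streaming algorithm that solves link usage on uniform networks with $k$ passes over the links and $S$ bits of memory has $kS=\Omega(n^2)$.

*Proof:* For the upper bound, Alice sends her adjacency matrix. For the lower bound, take $N=\Theta(n)$ and $d=N-1$, and apply Theorem 2 with $R=N$. The network has $\Theta(n)$ nodes. Give Alice the links within side A, and give Bob all other links. Each player can construct these links from that player's own input. By Lemmas 5 and 6, they need $\Omega(dN)=\Omega(n^2)$ bits.

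The players can simulate a streaming algorithm by passing its memory between them at most $2k$ times, which gives the second statement. ∎
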